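# A Short Proof of the Sphere Packing Bound on the Average Error Exponent for Multiple-Access Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nazari, Pradhan and Anastasopoulos gave a sphere packing bound on the average error exponent of a two-user discrete memoryless multiple-access channel, in which the inputs are conditionally independent given a time-sharing variable. We prove this bound with Fano's and Chebyshev's inequalities. The key observation is that fixing the symbols in a constant number of sampled positions leaves a product subcode whose joint type is nearly constant. Wringing, type graphs and the removal of repeated codewords are then unnecessary. The bound holds for all sufficiently long codes whose rates exceed the nominal rates by a fixed margin. Without a margin, it holds at every rate pair if the constraints on the test channel are strict. The original non-strict form holds at almost every rate pair, and an example shows that it can fail at exceptional ones.

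## I. Introduction

A coding theorem tells the designer of a communication system which rates can be supported. It does not say how long the code must be to reach a given reliability. Error exponents address this second question, and an upper bound on the exponent limits what any code can achieve.

We consider two separate transmitters and one receiver. A discrete memoryless multiple-access channel (DM-MAC) is a stochastic matrix $W:\mathcal X\times\mathcal Y\to\mathcal Z$ on finite alphabets, acting on blocks by

$$W^n(\mathbf z|\mathbf x,\mathbf y)=\prod_{t=1}^n W(z_t|x_t,y_t).$$

Its capacity region [1]–[3] consists of the nonnegative pairs $(R_X,R_Y)$ such that

$$R_X\le I(X\wedge Z|YU),\qquad R_Y\le I(Y\wedge Z|XU),\qquad R_X+R_Y\le I(XY\wedge Z|U)$$

for some distribution $p(u)p(x|u)p(y|u)W(z|x,y)$. The Markov chain $X-U-Y$ reflects the fact that the encoders cannot cooperate.

Random coding lower bounds on the error exponent were obtained by Slepian and Wolf [3], Gallager [4], and Liu and Hughes [5], among others. In the other direction, Haroutunian [6] proved a sphere packing bound that allows arbitrarily correlated inputs. Nazari, Pradhan and Anastasopoulos brought the Markov chain into the bound, first for maximal error [7] and then for average error [8, Theorem 2]. The latter theorem is the subject of this paper. The same authors later reported an average error bound that vanishes outside the capacity region [9]. We have not consulted the text of [9], and we claim novelty only for the proof given here, not for the exponent.

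The proof in [8] keeps the codeword pairs of one dominant joint type. This makes the two inputs dependent. Conditional independence is recovered from a converse for nearly complete subgraphs of type graphs. The proof of that converse in [10, Proposition 3] uses the wringing technique of Dueck [11] and Ahlswede [12], Pinsker's inequality, and a strong converse for nonstationary channels. A count of conditional type classes and a separate treatment of repeated codewords complete the argument.

The shortest substitute for the type graph step known to us is the chain rule argument of Yu, Anantharam and Chen [13, Theorem 1]. It also starts from dependent inputs and yields approximate conditional independence. A cardinality bound and a limit are still needed to reach the Markov chain, and the other steps remain.

In the proof below, independence is never lost. A change of measure needs only a joint type of small variance, and this can be arranged within a *product* subcode. The Markov chain then holds exactly at every block length, with the time index as $U$. The rest is the ordinary weak converse and Chebyshev's inequality.

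The ingredients have precedents. Applying a converse to a test channel and then changing measure is Haroutunian's method [14], [6]. Estimating a joint type from sampled positions is standard, and appears as a two-party protocol in Padda and Touchette [15, Section 3.1]. That a protocol partitions its inputs into product sets is basic to communication complexity [16]. Conditioning on a few coordinates also underlies wringing and correlation rounding [17], where it serves to reduce dependence. Zhang [18] uses Ramsey's theorem to extract subcodes with nearly constant joint types in a zero-error problem. Yavas and Tan [19], following Tan's work on the Gaussian MAC, use product subcodes in place of wringing in second-order converses. Our contribution is to observe that plain sampling provides the subcode that sphere packing requires.

Section II fixes notation. Section III contains the sampling lemma and the main theorem. Section IV removes the rate margin. Two proofs are deferred to the Appendix.

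## II. Preliminaries

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $a=|\mathcal X||\mathcal Y|$. The *joint type* $P_{\mathbf x,\mathbf y}$ is the empirical distribution of the pairs $(x_t,y_t)$. For a test channel $V:\mathcal X\times\mathcal Y\to\mathcal Z$, put

$$D(V\|W|P_{XY})=\sum_{x,y,z}P_{XY}(x,y)V(z|x,y)\log\frac{V(z|x,y)}{W(z|x,y)}.$$

Given $P=P_{UXY}$, the symbol $I_V$ denotes mutual information under $P(u,x,y)V(z|x,y)$. The alphabet of $U$ is any finite set. An empty minimum or infimum is $+\infty$, and an empty supremum is $0$.

**Definition 1.** An $(n,M,N)$ code $\mathcal C$ consists of words $\mathbf x_1,\dots,\mathbf x_M\in\mathcal X^n$ and $\mathbf y_1,\dots,\mathbf y_N\in\mathcal Y^n$, not necessarily distinct, and disjoint decoding sets $D_{ij}\subseteq\mathcal Z^n$. Its average error probability is

$$e(\mathcal C,W)=\frac1{MN}\sum_{i,j}W^n(D_{ij}^c|\mathbf x_i,\mathbf y_j).$$

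The reliability function $E^*_{av}(R_X,R_Y)$ is the supremum of $\limsup -\frac1n\log e(\mathcal C_n,W)$ over code sequences with $\liminf\frac1n\log M_n\ge R_X$ and $\liminf\frac1n\log N_n\ge R_Y$.

**Definition 2.** For real $R_X,R_Y$, let $G(R_X,R_Y,P_{XY})$ be the minimum of $D(V\|W|P_{XY})$ over the channels $V$ for which

$$I_V(X\wedge Z|Y)\le R_X\quad\text{or}\quad I_V(Y\wedge Z|X)\le R_Y\quad\text{or}\quad I_V(XY\wedge Z)\le R_X+R_Y.\tag{1}$$

Call $P_{UXY}$ *admissible* if

$$X-U-Y,\qquad R_X\le H(X|U),\qquad R_Y\le H(Y|U).\tag{2}$$

The sphere packing exponent of [8, Theorem 2] is

$$E_{sp}(R_X,R_Y)=\sup_{P\text{ admissible}}G(R_X,R_Y,P_{XY}).$$

Define $F(R_X,R_Y,P_{UXY})$ in the same way as $G$, with (1) replaced by

$$I_V(X\wedge Z|YU)\le R_X\quad\text{or}\quad I_V(Y\wedge Z|XU)\le R_Y\quad\text{or}\quad I_V(XY\wedge Z|U)\le R_X+R_Y.\tag{3}$$

Since $H(Z|XYU)=H(Z|XY)$, conditioning on $U$ cannot increase any of the three informations. Thus (1) implies (3), and $F\le G$.

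**Definition 3.** A *subcode* is a nonempty set $A$ of message pairs. It is a *product subcode* if $A=A_X\times A_Y$. Let $(S_X,S_Y)$ be uniform on $A$, with codewords $\mathbf X,\mathbf Y$, and let $U$ be an independent uniform element of $\{1,\dots,n\}$. Write $P^A$ for the distribution of $(U,X_U,Y_U)$, so that $P^A_{XY}=\mathbb E P_{\mathbf X,\mathbf Y}$. The *density* and *type variance* of $A$ are

$$\gamma(A)=\frac{|A|}{MN},\qquad \sigma^2(A)=\mathbb E\big\|P_{\mathbf X,\mathbf Y}-P^A_{XY}\big\|^2.$$

For a product subcode, $\mathbf X$ and $\mathbf Y$ are independent, so $P^A$ satisfies $X-U-Y$.

## III. Main Result

We first find a large product subcode of small type variance. We then state a sphere packing bound for any code that has a large subcode of small type variance. The main theorem combines the two.

A few random positions reveal the approximate joint type of most codeword pairs. Moreover, prescribing the symbols in those positions restricts each user separately. This gives the following lemma.

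**Lemma 1.** *For every code and every integer $k\ge1$, there is a product subcode $A$ with*

$$\gamma(A)\ge\frac1{2a^k},\qquad \sigma^2(A)\le\frac2k.$$

*Proof.* Draw positions $t_1,\dots,t_k$ independently and uniformly from $\{1,\dots,n\}$. Let $\hat P_{ij}$ be the empirical distribution of the $k$ symbol pairs of $(\mathbf x_i,\mathbf y_j)$ in these positions, and put $\Delta_{ij}=\|P_{\mathbf x_i,\mathbf y_j}-\hat P_{ij}\|^2$. The sampled pairs are i.i.d. with distribution $Q=P_{\mathbf x_i,\mathbf y_j}$, so

$$\mathbb E\Delta_{ij}=\frac1k\sum_{x,y}Q(x,y)\big(1-Q(x,y)\big)\le\frac1k.$$

We can therefore fix the positions so that the average of $\Delta_{ij}$ over all message pairs is at most $1/k$.

Group the message pairs by their sampled symbols. There are at most $a^k$ classes, and each is a product set. By Markov's inequality, the classes on which $\Delta_{ij}$ has average above $2/k$ contain at most half of all pairs. Hence one of the other classes, $A$, has density at least $1/(2a^k)$.

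On $A$ the vector $\hat P_{ij}$ is constant. The mean squared distance from a random vector to a constant is smallest when that constant is the mean. Thus $\sigma^2(A)\le2/k$. ∎

**Theorem 1.** *For every DM-MAC $W$ and $\delta>0$ there are $\alpha>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $R_X,R_Y$ be real, and let $\mathcal C$ be an $(n,M,N)$ code with*

$$\frac1n\log M\ge R_X+\delta,\qquad \frac1n\log N\ge R_Y+\delta.\tag{4}$$

*If a subcode $A$ has $\gamma(A)\ge\exp(-n\alpha)$ and $\sigma^2(A)\le\alpha$, then*

$$e(\mathcal C,W)\ge\exp\big(-n[F(R_X,R_Y,P^A)+\delta]\big).$$

*Proof.* See Appendix A.1. ∎

The pairs of one dominant joint type form a subcode with $\sigma^2=0$. Since $F\le G$, Theorem 1 therefore contains the fixed-type bound [8, Theorem 1], with the margin (4). To obtain the main theorem, we use the subcode of Lemma 1 instead.

**Theorem 2 (sphere packing bound).** *For every DM-MAC $W$ and $\delta>0$ there is $n_1$ such that, for all $n\ge n_1$ and all real $R_X,R_Y$, every $(n,M,N)$ code satisfying (4) has*

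$$e(\mathcal C,W)\ge\exp\big(-n[E_{sp}(R_X,R_Y)+\delta]\big).$$

*Proof.* Take $\alpha$ from Theorem 1 and apply Lemma 1 with $k=\lceil2/\alpha\rceil$. The resulting product subcode $A$ has $\sigma^2(A)\le\alpha$. Its density is at least the constant $1/(2a^k)$, which exceeds $\exp(-n\alpha)$ for large $n$. By Theorem 1, it suffices to show that $F(R_X,R_Y,P^A)\le E_{sp}(R_X,R_Y)$.

If $P^A$ is admissible, this follows from $F\le G$. Otherwise, since $P^A$ satisfies $X-U-Y$, one of the entropy conditions in (2) fails, say $H(X|U)<R_X$. Then $I_W(X\wedge Z|YU)\le H(X|U)<R_X$. So $V=W$ satisfies (3), and $F=0$. ∎

Codewords were never assumed to be distinct, so the reduction in [8, Lemmas 3 and 4] is not needed. The proof also gives Theorem 2 with $\sup_{X-U-Y}F(R_X,R_Y,P)$ in place of $E_{sp}$. This exponent is at most $E_{sp}$. It vanishes at nonnegative rate pairs outside the capacity region, because there $V=W$ satisfies (3) for every such $P$.

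## IV. The Bound at an Exact Rate Pair

A margin such as (4) is customary in sphere packing bounds and is used in [7]. Theorem 2 of [8] is printed without one, as $E^*_{av}\le E_{sp}$. Read literally at every rate pair, this is false.

For example, take binary inputs, the noiseless channel $Z=(X,Y)$, and $R_X=R_Y=\log2$. The code that uses every word once makes no errors, so $E^*_{av}=\infty$. But $V=W$ always satisfies (1), so $E_{sp}=0$. In [8, Appendix A.1], the difficulty arises where a factor of the form $1-2^{-n(R-I)}$, which vanishes at $I=R$, is dropped.

The discrepancy comes only from equality in (1). Let $E^{<}_{sp}$ be defined like $E_{sp}$, with the three inequalities in (1) made strict and the minimum replaced by an infimum. The conditions (2) are unchanged.

**Theorem 3.** *For every DM-MAC and all $R_X,R_Y\ge0$,*

$$E^*_{av}(R_X,R_Y)\le\lim_{\delta\downarrow0}E_{sp}(R_X-\delta,R_Y-\delta)=E^{<}_{sp}(R_X,R_Y).\tag{5}$$

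*The right side equals $E_{sp}(R_X,R_Y)$ in each of the following cases:*

1. *at every continuity point of $E_{sp}$ along a line $R_X-R_Y=\text{const}$, and hence at all but countably many rate pairs on each such line;*
2. *at all $R_X,R_Y>0$, if some output letter has positive probability under every input pair.*

*Proof.* See Appendix A.2. ∎

## V. Appendix

### A.1. Proof of Theorem 1

Let $w$ be the smallest positive entry of $W$, and put

$$c=|\mathcal Z|+(\log w)^2,\qquad \eta=\frac{\delta}{4(\delta+\log|\mathcal Z|)},\qquad \alpha=\min\Big\{\frac\delta4,\frac{\eta\delta^2}{8ac}\Big\}.$$

Write $\gamma=\gamma(A)$ and $\sigma^2=\sigma^2(A)$. For all $n$ beyond some $n_0(W,\delta)$, the hypotheses on $A$ give

$$\gamma\eta\ge\exp(-n\delta/2),\qquad \frac{4c}{\delta^2}\Big(\frac1n+a\sigma^2\Big)\le\eta.\tag{6}$$

Fix a channel $V$ that satisfies (3) under $P^A$ and has $D:=D(V\|W|P^A_{XY})<\infty$. If there is none, then $F=\infty$ and there is nothing to prove. Send the uniform pair $(S_X,S_Y)\in A$ through $V^n$, call the output $\mathbf Z$, and let $\varepsilon=\Pr\{\mathbf Z\notin D_{S_XS_Y}\}$.

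*Step 1: errors under $V$ have probability at least $2\eta$.* By uniformity on $A$, Fano's inequality and memorylessness, respectively,

$$\begin{aligned}
H(S_X|S_Y)&\ge\log|A|-\log N=\log M+\log\gamma,\\
H(S_X|S_Y,\mathbf Z)&\le\log2+\varepsilon\log M,\\
I(S_X\wedge\mathbf Z|S_Y)&\le\sum_t\big[H(Z_t|Y_t)-H(Z_t|X_tY_t)\big]=nI_V(X\wedge Z|YU).
\end{aligned}$$

The same three estimates apply to $S_Y$ given $S_X$, and to the pair $(S_X,S_Y)$ without conditioning. They yield

$$(1-\varepsilon)\log K\le nI+\log(2/\gamma)\tag{7}$$

for each of the three choices

$$(K,I)=\big(M,\,I_V(X\wedge Z|YU)\big),\quad\big(N,\,I_V(Y\wedge Z|XU)\big),\quad\big(MN,\,I_V(XY\wedge Z|U)\big).$$

By (3) and (4), one of these choices has $\log K\ge n(I+\delta)$. Also $\log(2/\gamma)\le n\delta/2$, by (6) and $\eta\le1/2$. So (7) gives $(1-\varepsilon)(I+\delta)\le I+\delta/2$. Since $I\le\log|\mathcal Z|$,

$$\varepsilon\ge\frac{\delta/2}{I+\delta}\ge2\eta.\tag{8}$$

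*Step 2: the likelihood ratio concentrates.* Put

$$\ell(x,y,z)=\log\frac{V(z|x,y)}{W(z|x,y)},\qquad L=\frac1n\sum_t\ell(X_t,Y_t,Z_t).$$

Since $D<\infty$, every triple that occurs with positive probability has $W(z|x,y)\ge w$. Both $\log V$ and $\log W$ are nonpositive, so $\ell^2\le(\log V)^2+(\log w)^2$ on these triples. As $v(\log v)^2\le1$ on $(0,1]$, we get $\mathbb E[\ell^2|x,y]\le c$ on the support of $P^A_{XY}$. Define $d(x,y)=\mathbb E[\ell|x,y]$ on this support and $d=0$ elsewhere. Then $\|d\|^2\le ac$.

Given the messages, the terms of $L$ are independent. So $L$ has conditional mean $\langle P_{\mathbf X,\mathbf Y},d\rangle$ and conditional variance at most $c/n$. It follows that $\mathbb EL=D$. By the law of total variance and the Cauchy–Schwarz inequality,

$$\operatorname{Var}L\le\frac cn+ac\,\sigma^2.$$

Chebyshev's inequality and (6) now give

$$\Pr\{L>D+\delta/2\}\le\eta.\tag{9}$$

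*Step 3: change of measure.* By (8) and (9), the event that an error occurs and $L\le D+\delta/2$ has probability at least $\eta$ under $V$. On this event,

$$W^n(\mathbf Z|\mathbf X,\mathbf Y)\ge\exp\big(-n[D+\delta/2]\big)\,V^n(\mathbf Z|\mathbf X,\mathbf Y).$$

The subcode contains a fraction $\gamma$ of all message pairs. Therefore, by (6),

$$e(\mathcal C,W)\ge\gamma\eta\exp\big(-n[D+\delta/2]\big)\ge\exp\big(-n[D+\delta]\big).$$

Minimizing $D$ over $V$ completes the proof. ∎

### A.2. Proof of Theorem 3

Raising either rate shrinks the set described by (2) and enlarges the set described by (1). Hence $E_{sp}$ is nonincreasing in each rate, and the limit in (5) exists in $[0,\infty]$. Call it $\lambda$. Applying Theorem 2 at $(R_X-2\delta,R_Y-2\delta)$ and letting $\delta\downarrow0$ gives $E^*_{av}\le\lambda$.

We next identify $\lambda$. A distribution admissible at $(R_X,R_Y)$ remains admissible at $(R_X-\delta,R_Y-\delta)$. A channel satisfying (1) at the lower pair satisfies it strictly at the higher pair. Thus $E^<_{sp}\le\lambda$.

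For the reverse inequality we may assume $\lambda>0$. Choose $P^m$ admissible at $(R_X-\frac1m,R_Y-\frac1m)$ with

$$\liminf_m G\big(R_X-\tfrac1m,R_Y-\tfrac1m,P^m_{XY}\big)\ge\lambda.$$

The vectors $(P_{XY},H(X|U),H(Y|U))$ with $X-U-Y$ form the convex hull of the vectors $(p\times q,H(p),H(q))$, where $p$ and $q$ are distributions on $\mathcal X$ and $\mathcal Y$. This is the convex hull of a compact set in finite dimension, so it is compact. Along a subsequence, the vectors of $P^m$ therefore converge to that of some $P$ admissible at $(R_X,R_Y)$.

Let $V$ have finite divergence and satisfy (1) strictly under $P$. Outside the support of $P_{XY}$, replace the rows of $V$ by those of $W$. This changes nothing under $P$, and makes $D(V\|W|\cdot)$ a finite linear function. The informations in (1) are continuous in $P_{XY}$. So for large $m$ in the subsequence, $V$ satisfies (1) under $P^m$ at the lowered rates. Hence

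$$\lambda\le\lim_m D(V\|W|P^m_{XY})=D(V\|W|P_{XY}).$$

Taking the infimum over $V$ gives $\lambda\le E^<_{sp}$, which proves (5).

Case 1 follows from (5), since a monotone function has at most countably many discontinuities.

For case 2, let $V_0$ be the channel that always outputs the given letter. Fix an admissible $P$ and a channel $V$ satisfying (1), and put $V_\theta=(1-\theta)V+\theta V_0$ for $0<\theta<1$. The three informations are convex in the channel and vanish at $V_0$. Since the rates are positive, $V_\theta$ satisfies (1) strictly. Convexity of divergence gives

$$D(V_\theta\|W|P_{XY})\le(1-\theta)D(V\|W|P_{XY})+\theta\log(1/w).$$

Letting $\theta\downarrow0$ shows that $E^<_{sp}\le E_{sp}$. The opposite inequality holds by definition. ∎
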